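# Learning Nash equilibria of graphical games with disturbance rejection: a sharp attenuation threshold in place of weak coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the cooperative graphical game with disturbances for discrete-time linear multi-agent systems. The convergence theorem of Wang, Guay, Wang and Zhang for this game presupposes a solution, requires large own input weights and small neighbour weights, and gives no rate. We replace these hypotheses by the condition $\beta>\chi\beta^*$. Here $\beta$ is the attenuation level, $\beta^*$ is the largest optimal $H_\infty$ level of an isolated agent, and $\chi\in[1,\infty]$ depends only on the graph and the state weights. Our policies consist of a planned trajectory and feedback on the agent's own state, so the equilibrium is open-loop between agents. Under the condition, for all input weights, a Nash equilibrium exists and its trajectory is unique. A modified distributed Q-function policy iteration converges to this trajectory with an explicit geometric rate. For proportional state weights, $\chi<\sqrt2$ on every directed graph in which the leader reaches all followers. For each graph, $\chi$ is the smallest factor that guarantees existence for all agents when the state weights may be replicated.

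## 1 Introduction

In distributed control of multi-agent systems (MAS), each agent tries to follow a leader using information from its neighbours. When each agent has its own cost, the design problem is a graphical game [2,3]. Treating each disturbance as a maximizing player adds a zero-sum game at every node [4]. For a single agent, this is the classical $H_\infty$ problem [5,6], which Q-learning solves from data [7].

For networks, the convergence results for policy iteration (PI) in [2–4] rely on weak coupling. Wang, Guay, Wang and Zhang [1] consider discrete-time agents with disturbances and unknown dynamics. Their Theorem 1 asserts that simultaneous Q-function PI reaches the Nash equilibrium when the own weights $R_{ii},T_{ii}$ are large and the neighbour weights $R_{ij},T_{ij}$ are relatively small. Solvability of the game is assumed, and neither a threshold nor a rate is given.

Solvability is a real issue. A time-invariant value function of the local error alone need not exist, as [1] also notes. This has led to modified costs [8], minmax strategies [9] and coalitional formulations [10]. For general linear-quadratic games, open-loop equilibria are characterized by spectral conditions on the full model [11,12]. They can fail to exist, and the coupled Riccati recursion can fail to converge [12]. Finite-horizon open-loop equilibria with disturbances on a graph are studied in [13].

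This article keeps the dynamics and costs of [1] and proves three results.

1. If $\beta>\chi\beta^*$, a Nash equilibrium exists for all input weights, its trajectory is unique, and a distributed PI algorithm converges geometrically (Theorem 1). For proportional state weights and $\beta>\sqrt2\beta^*$, the rate is bounded by the spectral radius of the normalized adjacency matrix, whatever the agent dynamics.
2. On every graph, no smaller factor guarantees existence for all agents, if replication of the state weights is allowed (Theorem 2).
3. The algorithm can be run from finitely many noise-free samples. From an exponentially decaying initial trajectory, accuracy $\varepsilon$ requires $O(\log^2(1/\varepsilon))$ transmitted numbers per edge (Theorem 3).

As in Definition 1 of [1], the neighbours' input sequences stay fixed when an agent deviates. Our algorithm and policy class differ from those of [1], because policies and value functions depend on time through a plan computed for the given initial state. Example 3 shows that some enlargement is necessary. On acyclic graphs we also obtain a stationary state-feedback equilibrium; on graphs with cycles we do not claim this. The minmax game of [1] is not treated.

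Several ideas come from earlier work. Composing proximal maps with a network matrix in a diagonally weighted norm is due to work on convex network games [14,15]. Extreme eigenvalues are known to govern uniqueness in static network games [16,17]. The separation argument in Theorem 2 follows the theory of diagonal stability [18], and the backward and forward passes of the algorithm are those of differential dynamic programming [19]. The main new step is Lemma 4: an $H_\infty$ margin makes an agent's saddle-point response nonexpansive, although its cost is indefinite and its dynamics may be unstable.

**Notations:** $\rho(\cdot)$ is the spectral radius, and a matrix is Schur if $\rho<1$. The space $\ell_2$ of square-summable sequences indexed by $k\ge0$ has inner product $\langle\cdot,\cdot\rangle$. The symbol $\|\cdot\|$ denotes the Euclidean, $\ell_2$ or induced norm, and $\|\xi\|_W^2=\sum_k\xi_k^\top W\xi_k$. Matrices act on sequences termwise. The letter $M$ denotes constants that may change from line to line.

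## 2 Preliminaries and problem formulation

### 2.1 Graph theory

There are $N$ followers, with edge weights $a_{ij}\ge0$, $a_{ii}=0$, neighbour sets $N_i=\{j:a_{ij}>0\}$ and pinning gains $g_i\ge0$.

**Assumption 1.** Every follower can be reached from the leader along a directed path.

A spanning tree with a pinned root, as assumed in [1], is sufficient. Put
$$h_i=g_i+\sum_ja_{ij}>0,\qquad \bar{\mathcal A}=[a_{ij}/h_i],\qquad \mathcal M=I-\bar{\mathcal A}.$$
The matrix $\bar{\mathcal A}$ is substochastic, and every index leads to a row with sum less than one. Hence $\rho(\bar{\mathcal A})<1$ and $\mathcal M$ is invertible.

### 2.2 Problem formulation

The followers and the leader obey
$$x_{i,k+1}=Ax_{i,k}+B_iu_{i,k}+E_iw_{i,k},\qquad x_{0,k+1}=Ax_{0,k},$$
where $x_{i,k}\in\mathbb R^n$, $u_{i,k}\in\mathbb R^p$, $w_{i,k}\in\mathbb R^q$ and each $(A,B_i)$ is stabilizable. Let
$$\epsilon_i=x_i-x_0,\qquad v_i=\operatorname{col}(u_i,w_i),\qquad z_i=\operatorname{col}(\epsilon_i,v_i),\qquad \Theta_i=[A\ \ B_i\ \ E_i].$$
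Then $\epsilon_{i,k+1}=\Theta_iz_{i,k}$, and the local tracking error is
$$\delta_i=\sum_ja_{ij}(x_j-x_i)+g_i(x_0-x_i)=-h_i\sum_j\mathcal M_{ij}\epsilon_j .$$

#### 2.2.1 Cooperative graphical game

The cost of agent $i$ is $J_i=\sum_{k\ge0}r_{i,k}$, with
$$r_{i,k}=\delta_{i,k}^\top Q_{ii}\delta_{i,k}+\sum_{j\in N_i\cup\{i\}}\left(u_{j,k}^\top R_{ij}u_{j,k}-\beta^2w_{j,k}^\top T_{ij}w_{j,k}\right).$$
Here $Q_{ii},R_{ii},T_{ii}>0$, $R_{ij},T_{ij}\ge0$ and $\beta>0$. Write $\bar Q_i=h_i^2Q_{ii}$.

Fix the initial state. A *play* is a square-summable trajectory $z=(z_1,\dots,z_N)$ from that state. Plays exist by stabilizability.

A *variation* of agent $i$ is a sequence $\Delta=\operatorname{col}(e,\nu)\in\ell_2$, with $\nu=\operatorname{col}(\tilde u,\tilde w)$, such that $e_0=0$ and $e_{k+1}=\Theta_i\Delta_k$. The variations form a Hilbert space $\mathcal Z_i$, and the plays form a translate of $\mathcal Z=\prod_i\mathcal Z_i$.

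A gain $F_i=\operatorname{col}(K_i,L_i)$ is *admissible* if $A+B_iK_i$ and $A+B_iK_i+E_iL_i$ are Schur. A play $\hat z$ and admissible gains define the policies
$$v_{i,k}=\hat v_{i,k}+F_i(\epsilon_{i,k}-\hat\epsilon_{i,k})=\hat v_{i,k}+F_i(x_{i,k}-\hat x_{i,k}).\tag{1}$$

**Definition 1.** Policies $u_i^*,w_i^*$ of the form (1) constitute a Nash equilibrium if, for every $i$,
$$J_i(u_i^*,u_{-i}^*,w_i,w_{-i}^*)\le J_i(u_i^*,u_{-i}^*,w_i^*,w_{-i}^*)\le J_i(u_i,u_{-i}^*,w_i^*,w_{-i}^*).\tag{2}$$
The deviations $u_i,w_i$ range over all policies, with any information, that produce a square-summable trajectory.

When $A$ is Schur, the choice $F_i=0$ includes all square-summable open-loop equilibria.

Let $\beta_i^*$ be the infimum of the numbers $\gamma>0$ for which some $K$, with $A+B_iK$ Schur, satisfies
$$\|e\|_{\bar Q_i}^2+\|\tilde u\|_{R_{ii}}^2\le\gamma^2\|\tilde w\|_{T_{ii}}^2\quad\text{for all }\Delta\in\mathcal Z_i\text{ with }\tilde u=Ke.\tag{3}$$
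This is the optimal state-feedback $H_\infty$ level of agent $i$ when its neighbours are at rest. Put $\beta^*=\max_i\beta_i^*$.

#### 2.2.2 The attenuation factor of a network

Let $\Lambda$ be the block matrix with blocks $\Lambda_{ij}=\mathcal M_{ij}\bar Q_i^{1/2}\bar Q_j^{-1/2}$. It is similar to $\mathcal M\otimes I_n$, hence invertible. For a positive vector $\pi\in\mathbb R^N$, let $\|y\|_\pi^2=\sum_i\pi_i\|y_i\|^2$.

**Definition 2.** Set
$$\mu(\tau)=\inf_{\pi>0}\|I-\tau\Lambda\|_\pi,\qquad \tau^*=\sup\{\tau>0:\mu(\tau)<1\},\qquad \chi=\sqrt{2/\tau^*}.$$
If the set is empty, put $\tau^*=0$ and $\chi=\infty$.

For $\tau>0$, the condition $\mu(\tau)<1$ is the feasibility of a linear matrix inequality in $\pi$:
$$D\Lambda+\Lambda^\top D>\tau\Lambda^\top D\Lambda,\qquad D=\operatorname{diag}(\pi)\otimes I_n>0.\tag{4}$$
The state weights are called *proportional* if all $Q_{ii}$ are positive multiples of one matrix.

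**Lemma 1.** Under Assumption 1:

1. $\tau^*\le2$, and $\mu(\tau)<1$ for $0<\tau<\tau^*$.
2. If the graph is acyclic, then $\chi=1$.
3. If the state weights are proportional, then $\mu(1)\le\rho(\bar{\mathcal A})$ and $\chi\le\sqrt{1+\rho(\bar{\mathcal A})}<\sqrt2$.
4. If the state weights are proportional and $a_{ij}=a_{ji}$, then $\chi=\sqrt{\lambda_{\max}(\mathcal M)}$.

*Proof.* **1)** The diagonal blocks of $I-\tau\Lambda$ are $(1-\tau)I$, so $\mu(\tau)\ge|1-\tau|$. For fixed $\pi$, the norm is convex in $\tau$ and equals one at $\tau=0$. Both claims follow.

**2), 3)** Let $\Gamma_{ij}=\|\Lambda_{ij}\|$ for $i\ne j$, and $\Gamma_{ii}=0$. For $\alpha>\rho(\Gamma)$, the positive vectors $\xi=(\alpha I-\Gamma)^{-1}\mathbf 1$ and $\eta=(\alpha I-\Gamma^\top)^{-1}\mathbf 1$ satisfy $\Gamma\xi\le\alpha\xi$ and $\Gamma^\top\eta\le\alpha\eta$. With $\pi_i=\eta_i/\xi_i$, the Cauchy–Schwarz inequality gives
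$$\|(I-\Lambda)y\|_\pi^2\le\sum_i\pi_i(\Gamma\xi)_i\sum_j\Gamma_{ij}\frac{\|y_j\|^2}{\xi_j}\le\alpha^2\|y\|_\pi^2 .$$
Thus $\mu(\tau)\le|1-\tau|+\tau\rho(\Gamma)$. If $\rho(\Gamma)<1$, it follows that $\tau^*\ge2/(1+\rho(\Gamma))$. In the acyclic case $\rho(\Gamma)=0$. In the proportional case $\Gamma$ is diagonally similar to $\bar{\mathcal A}$.

**4)** The proportionality constants can be absorbed into $\pi$, so we may take $\Lambda=\mathcal M\otimes I_n$. This matrix is self-adjoint for $\pi_i=h_i$ and has positive eigenvalues. Hence $\mu(\tau)=\rho(I-\tau\mathcal M)$ and $\tau^*=2/\lambda_{\max}(\mathcal M)$. ∎

#### 2.2.3 Local saddle-point problems

For $t>0$ define
$$C_i^t=\operatorname{diag}(\bar Q_i/t,\ R_{ii},\ -\beta^2T_{ii}),\qquad b_i^t(\Delta,\Delta')=\langle\Delta,C_i^t\Delta'\rangle .$$
For a symmetric matrix $S$ partitioned according to $(e,\nu)$, put
$$F(S)=-S_{\nu\nu}^{-1}S_{\nu e},\qquad P(S)=S_{ee}+S_{e\nu}F(S).$$
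The next lemma is the classical theorem on the discrete-time $H_\infty$ Riccati recursion ([5, Section 3.4], [6]), written in the Q-function form of [7].

**Lemma 2.** Suppose $\beta^2\min\{1,t\}>(\beta_i^*)^2$, so that $\beta$ exceeds the optimal $H_\infty$ level for the state weight $\bar Q_i/t$. Then the recursion
$$S_i^{t,0}=C_i^t,\qquad S_i^{t,s+1}=C_i^t+\Theta_i^\top P(S_i^{t,s})\Theta_i\tag{5}$$
is well defined and converges to a fixed point $S_i^{t,*}$. All iterates and the limit satisfy $S_{uu}>0$ and $S_{ww}<0$, and the gain $F(S_i^{t,*})$ is admissible.

The convergence is geometric. Indeed, the derivative of the recursion for $P$ at its limit is $X\mapsto A_F^\top XA_F$, where $A_F$ is the limiting closed-loop matrix, which is Schur.

Define a linear function of the trajectory by
$$c_i(z)=\operatorname{col}(-h_iQ_{ii}\delta_i,\ R_{ii}u_i,\ -\beta^2T_{ii}w_i).$$
Its first block equals $\bar Q_i\sum_j\mathcal M_{ij}\epsilon_j$. Adding $\Delta\in\mathcal Z_i$ to $z_i$ changes $\delta_i$ by $-h_ie$, and therefore changes $J_i$ by
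$$2\langle c_i(z),\Delta\rangle+b_i^1(\Delta,\Delta).\tag{6}$$
A play is *stationary* if $c_i(z)$ is orthogonal to $\mathcal Z_i$ for every $i$.

**Lemma 3.** Let $F$ be a gain, let $\Pi=\operatorname{col}(I,F)$, and suppose $A_F=\Theta_i\Pi$ is Schur.

1. For each $c\in\ell_2$, the equation
$$\psi_k=c_k+\Theta_i^\top\Pi^\top\psi_{k+1}\tag{7}$$
has a unique solution $\psi=\operatorname{col}(\psi^e,\psi^\nu)\in\ell_2$. It satisfies $\langle c,\Delta\rangle=\langle\psi^\nu,\nu-Fe\rangle$ on $\mathcal Z_i$. In particular, $c\perp\mathcal Z_i$ if and only if $\psi^\nu=0$.
2. If $S=S_i^{t,*}$ is as in Lemma 2 and $F=F(S)$, then on $\mathcal Z_i$
$$b_i^t(\Delta,\Delta')=\langle\nu-Fe,\ S_{\nu\nu}(\nu'-Fe')\rangle.\tag{8}$$
3. If a Nash equilibrium exists, then its play is stationary and $\beta\ge\beta^*$.
4. If $\beta>\beta^*$, then every stationary play, with the gains $F(S_i^{1,*})$, is a Nash equilibrium.

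*Proof.* Since $A_F$ is Schur, the map $\Delta\mapsto\nu-Fe$ is an isomorphism from $\mathcal Z_i$ onto $\ell_2$.

**1)** The sequence $\lambda=\Pi^\top\psi$ must solve $\lambda_k=\Pi^\top c_k+A_F^\top\lambda_{k+1}$. The only solution in $\ell_2$ is
$$\lambda_k=\sum_{j\ge0}(A_F^\top)^j\Pi^\top c_{k+j},\tag{9}$$
and then $\psi_k=c_k+\Theta_i^\top\lambda_{k+1}$. The identity follows by summing
$$c_k^\top\Delta_k=\lambda_k^\top e_k-\lambda_{k+1}^\top e_{k+1}+(\psi_k^\nu)^\top(\nu_k-Fe_k).$$

**2)** With $P=P(S)$, the fixed-point equation gives
$$\Delta_k^\top C_i^t\Delta_k'=e_k^\top Pe_k'-e_{k+1}^\top Pe_{k+1}'+(\nu_k-Fe_k)^\top S_{\nu\nu}(\nu_k'-Fe_k').$$
Sum over $k$.

**3)** Under (1), a deviation at node $i$ leaves every other trajectory unchanged. Deviations of $u_i$ produce exactly the variations with $\tilde w=L_ie$. Deviations of $w_i$ produce exactly those with $\tilde u=K_ie$. By the isomorphism, these two subspaces span $\mathcal Z_i$. By (2), the linear term in (6) vanishes on both, so the play is stationary. Moreover $b_i^1\le0$ on the second subspace, which is (3) with $\gamma=\beta$.

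**4)** By (6) and (8), a deviation of $u_i$ changes $J_i$ by $\langle\tilde u-K_ie,S_{uu}(\tilde u-K_ie)\rangle\ge0$. A deviation of $w_i$ changes it by $\langle\tilde w-L_ie,S_{ww}(\tilde w-L_ie)\rangle\le0$. ∎

Parts 1 and 2 imply, for $S=S_i^{t,*}$, $F=F(S)$ and $\Delta\in\mathcal Z_i$,
$$b_i^t(\Delta,\cdot)+\langle c,\cdot\rangle=0\ \text{ on }\mathcal Z_i\quad\Longleftrightarrow\quad \nu=Fe-S_{\nu\nu}^{-1}\psi^\nu .\tag{10}$$
Consequently, if Lemma 2 applies with $t=\tau$, each reference $\xi\in\ell_2$ determines a unique $\Delta\in\mathcal Z_i$ with
$$b_i^\tau(\Delta,\Delta')=\tau^{-1}\langle\xi,\bar Q_i^{1/2}e'\rangle\quad\text{for all }\Delta'\in\mathcal Z_i.\tag{11}$$
The map $\xi\mapsto\Delta$ is linear and bounded. Define the response operator by $\Phi_i\xi=\bar Q_i^{1/2}e$.

**Lemma 4.** If $2(\beta_i^*/\beta)^2<\tau\le2$, then $\|\Phi_i\|\le1$.

*Proof.* The hypothesis implies that of Lemma 2, so $\Phi_i$ is defined. It is self-adjoint, because $\langle\xi,\Phi_i\xi'\rangle=\tau b_i^\tau(\Delta,\Delta')$ for the corresponding solutions of (11).

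Fix $\xi$ and its solution $\Delta=(e,\tilde u,\tilde w)$. On $\mathcal Z_i$ define
$$f(\Delta')=\tau^{-1}\|\bar Q_i^{1/2}e'-\xi\|^2+\|\tilde u'\|_{R_{ii}}^2-\beta^2\|\tilde w'\|_{T_{ii}}^2 .$$
By (11),
$$f(\Delta')=f(\Delta)+b_i^\tau(\Delta'-\Delta,\Delta'-\Delta),\qquad f(\Delta)=\tau^{-1}\langle\xi,(I-\Phi_i)\xi\rangle.\tag{12}$$

Choose $K$ satisfying (3) with $\gamma^2=\tau\beta^2/2$. Let $\Delta^K=(e^K,Ke^K,\tilde w)$ be the variation generated by this gain and the same disturbance $\tilde w$. Since $2/\tau\ge1$,
$$\frac2\tau\|e^K\|_{\bar Q_i}^2+\|Ke^K\|_{R_{ii}}^2\le\beta^2\|\tilde w\|_{T_{ii}}^2.\tag{13}$$
In particular, $b_i^\tau(\Delta^K,\Delta^K)\le0$.

The variation $\Delta^0=\Delta-\Delta^K$ has zero disturbance. Hence $f(\Delta^0)\ge0$ and $b_i^\tau(\Delta^0,\Delta^0)\ge0$. Applying (12) twice gives
$$0\le f(\Delta^0)\le f(\Delta)\le f(\Delta^K)\le\frac2\tau\|\xi\|^2 ,$$
where the last step uses (13) and $\|\eta-\xi\|^2\le2\|\eta\|^2+2\|\xi\|^2$. Thus $0\le I-\Phi_i\le2I$. ∎

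## 3 Solution of the graphical game by Q-functions

### 3.1 A Q-function-based PI algorithm

Q-functions are expressed in the offset $\zeta=\operatorname{col}(e,\tilde u,\tilde w)$ of agent $i$ from a play $z$. Let
$$r_{i,k}(\zeta)=r_{i,k}+2c_{i,k}(z)^\top\zeta+\zeta^\top C_i^1\zeta$$
be the stage cost at this offset, with the neighbours following $z$. The discrete-time Hamilton–Jacobi–Isaacs equation along $z$ is
$$\mathcal Q_{i,k}(\zeta)=r_{i,k}(\zeta)+\min_{\tilde u'}\max_{\tilde w'}\mathcal Q_{i,k+1}(\Theta_i\zeta,\tilde u',\tilde w').\tag{14}$$
The algorithm has one parameter $\tau$. Section 4 replaces $\Theta_i$ by data.

> **Algorithm 1.**
>
> **Step 1.** Take any play $z^0$, for instance one generated by admissible initial policies. Set $S_i^{t,0}=C_i^t$ for $t\in\{1,\tau\}$.
>
> **Step 2.** For $s=0,1,\dots$, all agents act simultaneously. Agent $i$ sets $S=S_i^{\tau,s}$, $F=F(S)$ and $\Pi=\operatorname{col}(I,F)$. If $\Theta_i\Pi$ is not Schur, it keeps $z_i^{s+1}=z_i^s$ and goes to (c).
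>
> (a) **Evaluate.** Solve (7) with $c=c_i(z^s)$ to obtain $\psi_i^s$.
>
> (b) **Improve.** Set $z_i^{s+1}=z_i^s+\Delta$, where $e_0=0$, $\ \nu_k=Fe_k-S_{\nu\nu}^{-1}(\psi_{i,k}^s)^\nu$ and $e_{k+1}=\Theta_i\Delta_k$.
>
> (c) **Update** both kernels by one step of (5).

In (b), $\nu_k$ is the saddle point of $2(\psi_{i,k}^s)^\top\zeta+\zeta^\top S\zeta$ for the given $e_k$. The policy at round $s$ is (1), with plan $z^s$ and gain $F(S_i^{1,s})$. The Q-function estimate is
$$\mathcal Q_{i,k}^s(\zeta)=J_{i,k}(z^s)+2(\psi_{i,k}^s)^\top\zeta+\zeta^\top S_i^{1,s}\zeta,$$
where $J_{i,k}(z)=\sum_{l\ge k}r_{i,l}$ along $z$.

**Theorem 1.** Suppose that Assumption 1 holds, $\chi<\infty$ and $\beta>\chi\beta^*$. Choose $\tau$ in the nonempty interval
$$2(\beta^*/\beta)^2<\tau<\tau^*.$$
With no further condition on $R_{ii},T_{ii},R_{ij},T_{ij}$, the following statements hold for every initial state.

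1. A Nash equilibrium in the sense of Definition 1 exists, and all such equilibria have the same play $z^*$. One equilibrium is given by $z^*$ and the gains $F_i^*=F(S_i^{1,*})$.
2. For each $\bar\mu\in(\mu(\tau),1)$ there is a constant $M$ such that, from any initial play,
$$\|z^s-z^*\|\le M\bar\mu^{\,s}\|z^0-z^*\| .$$
3. The gains converge geometrically to $F_i^*$. The coefficients of $\mathcal Q_{i,k}^s$ converge geometrically, uniformly in $k$, to those of a solution of (14) along $z^*$.
4. There is a matrix $\mathcal F$, independent of the initial state, with $v_k^*=\mathcal F\epsilon_k^*$, and $\epsilon_k^*\to0$ exponentially. If the agents use their equilibrium control policies against arbitrary $w_1,\dots,w_N\in\ell_2$, they still synchronize, and
$$\|\epsilon_i-\epsilon_i^*\|_{\bar Q_i}^2+\|u_i-u_i^*\|_{R_{ii}}^2\le\beta^2\|w_i-w_i^*\|_{T_{ii}}^2,$$
where the starred sequences are the components of $z^*$.

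*Proof.* Since $\tau<2$, Lemma 2 applies for $t\in\{1,\tau\}$, and Lemma 4 applies to every agent. Let $\mathcal U_i(S)$ denote the bounded linear map $c\mapsto\Delta$ defined by (a) and (b).

**1)** Consider the update with the limiting kernels,
$$z_i\mapsto z_i+\mathcal U_i(S_i^{\tau,*})\,c_i(z).\tag{15}$$
It is an affine map of the set of plays into itself. Its increment vanishes exactly when $\psi^\nu=0$. By Lemma 3(1), its fixed points are therefore the stationary plays.

Let $\mathcal T:\mathcal Z\to\mathcal Z$ be its linear part. For $\tilde z\in\mathcal Z$ with state components $\tilde\epsilon_i$, put $y(\tilde z)=(\bar Q_i^{1/2}\tilde\epsilon_i)_i$. By (10), for every $\Delta'\in\mathcal Z_i$,
$$\begin{aligned}
b_i^\tau((\mathcal T\tilde z)_i,\Delta')&=b_i^\tau(\tilde z_i,\Delta')-\langle c_i(\tilde z),\Delta'\rangle\\
&=\tau^{-1}\big\langle[(I-\tau\Lambda)y(\tilde z)]_i,\ \bar Q_i^{1/2}e'\big\rangle ,
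\end{aligned}$$
because the control and disturbance terms cancel. This is (11) with $\xi=[(I-\tau\Lambda)y(\tilde z)]_i$. Hence
$$y(\mathcal T\tilde z)=\operatorname{diag}(\Phi_i)(I-\tau\Lambda)\,y(\tilde z).\tag{16}$$

Choose $\pi$ with $\mu_0:=\|I-\tau\Lambda\|_\pi<\bar\mu$. Lemma 4 and the boundedness of the solution map of (11) give
$$\|y(\mathcal T\tilde z)\|_\pi\le\mu_0\|y(\tilde z)\|_\pi,\qquad \|\mathcal T\tilde z\|\le M_0\|y(\tilde z)\|_\pi$$
for some $M_0$. Take $\kappa>0$ with $\mu_0+\kappa M_0<\bar\mu$. The norm
$$\|\tilde z\|_*=\|y(\tilde z)\|_\pi+\kappa\|\tilde z\|$$
is equivalent to the norm of $\mathcal Z$, and $\|\mathcal T\|_*\le\mu_0+\kappa M_0<\bar\mu<1$. By the contraction principle there is exactly one stationary play $z^*$. Lemma 3(3) and 3(4) now give statement 1.

**2)** Whenever agent $i$ performs (a) and (b), Lemma 3(1) gives $\mathcal U_i(S_i^{\tau,s})c_i(z^*)=0$, even though the kernel is inexact. Therefore
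$$z^{s+1}-z^*=\mathcal T_s(z^s-z^*)$$
for bounded linear operators $\mathcal T_s$ that do not depend on $z^0$.

By Lemma 2, only finitely many updates are skipped. Near $S_i^{\tau,*}$, the powers of $A_F$ decay at a uniform exponential rate. By (9) and (b), $\mathcal U_i(S)$ is then continuous in $S$ in operator norm. Thus $\mathcal T_s\to\mathcal T$, and $\|\mathcal T_s\|_*\le\bar\mu$ for all large $s$. The remaining finitely many factors are absorbed into $M$.

**3)** The kernels, and hence the gains, converge geometrically. By Lemma 3(1), there is $\lambda_i^*\in\ell_2$ with
$$\psi_{i,k}^*:=\operatorname{col}(\lambda_{i,k}^*,0)=c_{i,k}(z^*)+\Theta_i^\top\lambda_{i,k+1}^*.\tag{17}$$
Since $\Pi^\top\psi_i^*=\lambda_i^*$ for every gain, $\psi_i^*$ solves (7) with $c=c_i(z^*)$ for every gain. Formula (9) gives $\|\psi_i^s-\psi_i^*\|\le M\|z^s-z^*\|$ for large $s$. By Cauchy–Schwarz, a bound of the same form holds for $\sup_k|J_{i,k}(z^s)-J_{i,k}(z^*)|$.

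The limit is
$$\mathcal Q_{i,k}^*(\zeta)=J_{i,k}(z^*)+2(\lambda_{i,k}^*)^\top e+\zeta^\top S_i^{1,*}\zeta .$$
Its minimax value over the inputs is $J_{i,k}(z^*)+2(\lambda_{i,k}^*)^\top e+e^\top P(S_i^{1,*})e$. In (14), the constant terms agree by the definition of $J_{i,k}$, the linear terms by (17), and the quadratic terms by (5).

**4)** By uniqueness, $z^*$ depends linearly on the initial disagreement. By (17) and Lemma 3(1), every time shift of a stationary play is stationary. Hence $v_k^*=\mathcal F\epsilon_k^*$ and $\epsilon_{k+1}^*=A_*\epsilon_k^*$ for fixed matrices $\mathcal F$ and $A_*$. Every orbit of $A_*$ is square-summable, so $A_*$ is Schur.

Under arbitrary disturbances in $\ell_2$, the difference $z_i-z_i^*$ is a variation with $\tilde u=K_i^*e$. In particular, $\epsilon_i\in\ell_2$. By (8), $b_i^1\le0$ on such variations, which is the stated bound. ∎

**Corollary 1.** Let Assumption 1 hold.

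1. If the state weights are proportional and $\beta>\sqrt2\beta^*$, then Theorem 1 holds with $\tau=1$ and every $\bar\mu\in(\rho(\bar{\mathcal A}),1)$.
2. If the graph is acyclic and $\beta>\beta^*$, then Theorem 1 holds for all state weights. Moreover, $v_k=\mathcal F\epsilon_k$ is a stationary state-feedback Nash equilibrium.
3. Suppose that $A$ has no eigenvalue on the unit circle and $\beta>\beta^*$. Multiply all $R_{ii},T_{ii}$ by $\sigma$. For large $\sigma$, the conclusions of Theorem 1 hold with $\tau=1$ and with $\mu(\tau)$ replaced by $M/\sigma$, even if $\chi=\infty$.

*Proof.* **1)** Apply Lemma 1(3).

**2)** Here $\chi=1$. Apply uniqueness to the subnetwork formed by $i$ and its ancestors. It shows that the $i$th block row of $\mathcal F$ involves only these agents.

If the ancestors are at rest, the trajectory with $v_i=F_i^*\epsilon_i$ is stationary for agent $i$, since (17) holds with $\lambda_i^*=P(S_i^{1,*})\epsilon_i$. Thus $\mathcal F_{ii}=F_i^*$. Under $\mathcal F$, a deviation at node $i$ does not affect its ancestors. It therefore has the same effect on $J_i$ as under (1), and (2) holds from every initial state.

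**3)** Norms refer to the weights at $\sigma=1$. Choose $K$ satisfying (3) with some $\gamma<\beta$. The same $K$ and $\gamma$ work for every $\sigma\ge1$, so Lemma 2 applies with $t=1$.

Split the solution of (11) as $\Delta=\Delta^0+\Delta^K$, as in Lemma 4. Testing (11) with $\Delta^0-\Delta^K$ gives
$$\sigma\|\tilde u^0\|_{R_{ii}}^2+\sigma(\beta^2-\gamma^2)\|\tilde w\|_{T_{ii}}^2\le M\|\xi\|\,(\|e^0\|+\|e^K\|).$$
The resolvent of $A$ is bounded on the unit circle, so Parseval's identity gives $\|e^0\|\le M\|\tilde u^0\|$. Also $\|e^K\|\le M\|\tilde w\|$. These constants do not depend on $\sigma$, and hence $\|\Phi_i\|\le M/\sigma$. Use this bound in (16) in place of Lemma 4. The rest of the proof of Theorem 1 is unchanged. ∎

**Remark 1.** Part 1 needs no knowledge of the graph to choose $\tau$. Part 3 covers the large-weight regime of [1] when $A$ has no unit-modulus eigenvalue. Example 2 shows that this spectral assumption cannot simply be dropped.

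### 3.2 Sharpness of the threshold

Define
$$\Sigma_i=B_iR_{ii}^{-1}B_i^\top-\beta^{-2}E_iT_{ii}^{-1}E_i^\top,\qquad \Omega=\operatorname{diag}(\Sigma_i\bar Q_i)(\mathcal M\otimes I).$$

**Lemma 5.** Let $A=aI$ with $a>0$. Suppose $\Omega$ has a real eigenvalue $-\omega$ with $(1-a)^2\le\omega\le(1+a)^2$. Then no Nash equilibrium exists for initial disagreements outside a hyperplane.

*Proof.* The play of an equilibrium is stationary, so it satisfies (17) for some $\lambda\in\ell_2$. Eliminating the inputs and putting $\Sigma=\operatorname{diag}(\Sigma_i)$ gives
$$\epsilon_{k+1}=a\epsilon_k-\Sigma\lambda_{k+1},\qquad \Sigma\lambda_k=\Omega\epsilon_k+a\Sigma\lambda_{k+1}.$$
Let $l\ne0$ be real with $l^\top\Omega=-\omega l^\top$. The scalars $\xi_k=l^\top\epsilon_k$ obey
$$a(\xi_{k+1}+\xi_{k-1})=(1+a^2-\omega)\xi_k,\qquad k\ge1 .$$
Since $|1+a^2-\omega|\le2a$, both characteristic roots have modulus one. The only solution tending to zero is therefore zero, which forces $\xi_0=0$. ∎

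Replacing every $Q_{ii}$ by $I_m\otimes Q_{ii}$ turns $\Lambda$ into $m$ copies of itself, up to a permutation. This replication leaves $\chi$ unchanged.

**Theorem 2.** Fix a graph satisfying Assumption 1, state weights $Q_{ii}$, and a number $0<\chi'<\chi$. For some $m\le Nn$, there is a game on this graph with state weights $I_m\otimes Q_{ii}$, a Schur matrix $A$ and invertible $B_i$, such that:

1. $\beta>\chi'\beta^*$;
2. for all $R_{ij},T_{ij}$ and all initial disagreements outside a hyperplane, there is no Nash equilibrium in the sense of Definition 1. In particular, there is no square-summable open-loop equilibrium.

*Proof.* Choose $\chi^{-2}<\theta_0<\theta<(\chi')^{-2}$. The proof has three steps.

*Step 1: a certificate.* Define symmetric matrices $G_i$ by
$$y^\top G_iy=y_i^\top(\Lambda y)_i-\theta_0\|(\Lambda y)_i\|^2 .$$
Since $2\theta_0>\tau^*$, inequality (4) shows that $\sum_i\pi_iG_i$ is not positive definite for any $\pi>0$. By continuity, this also holds for all $\pi\ge0$.

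Apply the minimax theorem to $\sum_i\pi_i\operatorname{tr}(G_iY)$, with $\pi$ in the simplex and $Y\ge0$ of unit trace. It yields such a $Y$ with $\operatorname{tr}(G_iY)\le0$ for every $i$.

Write $Y=\sum_{l=1}^my^{(l)}(y^{(l)})^\top$ with $m\le Nn$, and set $y_i=\operatorname{col}(y_i^{(1)},\dots,y_i^{(m)})$. From now on, $\Lambda$ and $\bar Q_i$ refer to the replicated weights. The vector $\eta=\Lambda y$ is nonzero and satisfies $y_i^\top\eta_i\le\theta_0\|\eta_i\|^2$ for all $i$.

*Step 2: removing degenerate blocks.* Call $\eta\ne0$ *good* if $y=\Lambda^{-1}\eta$ satisfies $y_i^\top\eta_i<\theta\|\eta_i\|^2$ whenever $\eta_i\ne0$. Step 1 provides a good vector. Choose one with the largest number of nonzero blocks.

Suppose that $\eta_i=0$ and $y_i\ne0$ for some $i$. Replace $\eta_i$ by $-\varepsilon y_i$. For small $\varepsilon>0$, the existing strict inequalities persist. The new $i$th inner product is $-\varepsilon\|y_i\|^2+O(\varepsilon^2)<0$. This contradicts maximality, so $\eta_i=0$ implies $y_i=0$.

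*Step 3: the game.* If $\eta_i=0$, put $W_i=I$. Otherwise put $\varphi_i=\theta\eta_i-y_i$, so that $\varphi_i^\top\eta_i>0$, and let
$$W_i=I-\frac{\eta_i\eta_i^\top}{\|\eta_i\|^2}+\frac{\varphi_i\varphi_i^\top}{\varphi_i^\top\eta_i}>0 .$$
In both cases $(W_i-\theta I)\eta_i=-y_i$. Thus $\operatorname{diag}(W_i-\theta I)\Lambda$ has the eigenvalue $-1$.

For $a\in(0,1)$, take
$$A=aI,\quad B_i=\bar Q_i^{-1/2},\quad E_i=\sqrt\theta\,B_i,\quad R_{ii}=W_i^{-1},\quad T_{ii}=I,\quad\beta=1 .$$
Then $\Omega$ is similar to $\operatorname{diag}(W_i-\theta I)\Lambda$. Lemma 5 with $\omega=1$ gives statement 2.

Taking $K=0$ in (3) gives $\beta^*\le\sqrt\theta/(1-a)$. For small $a$ this is less than $1/\chi'$, which gives statement 1. ∎

**Remark 2.** Theorem 2 concerns guarantees over a class of agents. A particular system may have an equilibrium below the threshold.

The graph-independent constant $\sqrt2$ for proportional state weights is also optimal. For two followers with $a_{12}=a_{21}=\alpha$, $g_1=1$ and $g_2=0$, Lemma 1(4) gives $\chi^2=1+\sqrt{\alpha/(1+\alpha)}$, which tends to $2$ as $\alpha\to\infty$.

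## 4 Implementation from data

**Assumption 2.** Agent $i$ has recorded $n+p+q$ noise-free transitions of its own dynamics. The square matrix $Z_i$, whose columns are the samples $\operatorname{col}(x_i,u_i,w_i)$, is invertible.

As in [1], the disturbance is available during learning. Let $X_i$ contain the successor states, so that $X_i=\Theta_iZ_i$. In the manner of off-policy Q-learning [20], equations (5), (7) and the forward pass become
$$\begin{aligned}
Z_i^\top S_i^{t,s+1}Z_i&=Z_i^\top C_i^tZ_i+X_i^\top P(S_i^{t,s})X_i,\\
Z_i^\top\psi_k&=Z_i^\top c_k+X_i^\top\Pi^\top\psi_{k+1},\\
e_{k+1}&=X_iZ_i^{-1}\Delta_k .
\end{aligned}\tag{18}$$
The data determine $\Theta_i$, so "model-free" here means that no model is supplied in advance. An agent needs no data about its neighbours' dynamics. It updates its planned error from their increments $e_j$:
$$\delta_i^{s+1}=\delta_i^s-h_ie_i+\sum_{j\in N_i}a_{ij}e_j .\tag{19}$$

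To make the messages finite, fix a horizon $H$ and replace $c_{i,k}$ by zero for $k\ge H$ in step (a). Then $\psi_k=0$ and $\Delta_k=\Pi A_F^{k-H}e_H$ for $k\ge H$. Only the first $H$ samples of each $e_j$ must be sent. Denote the resulting plays by $z^{s,H}$.

**Theorem 3.** Under Assumption 2 and the hypotheses of Theorem 1, equations (18) and (19) reproduce Algorithm 1 exactly. If $z^0$ decays exponentially, then for every $\bar\mu\in(\mu(\tau),1)$ there are constants $M,H_0$, independent of $s$ and $H$, such that
$$\|z^{s,H}-z^*\|\le M\bar\mu^{\,s}\qquad\text{whenever }H\ge H_0s .$$
Thus, for a fixed game and initial play, accuracy $\varepsilon$ requires $O(\log(1/\varepsilon))$ rounds and $O(\log^2(1/\varepsilon))$ real numbers per edge.

*Proof.* The proof is given in the Appendix.

## 5 Examples

**Example 1 (the network of [1]).** Let $Q_{ii}=I$ and
$$a_{12}=a_{31}=0.8,\quad a_{14}=0.7,\quad a_{21}=a_{23}=0.6,\quad a_{41}=0.4,\quad g_4=1,$$
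with all other edge weights and pinning gains zero. The characteristic polynomial of $\bar{\mathcal A}$ is $x(x^3-\frac25x-\frac4{15})$. The cubic has one positive root and is positive at $0.85$. Hence $\rho(\bar{\mathcal A})<0.85$ and $\chi<1.37$.

For all stabilizable agents and all input weights, an equilibrium therefore exists when $\beta>1.37\beta^*$. If $\beta>\sqrt2\beta^*$, the choice $\tau=1$ gives $\|z^s-z^*\|=O(0.85^s)$.

**Example 2 (large weights do not ensure existence).** Take two followers with $a_{12}=a_{21}=g_1=1$, $g_2=0$ and $A=B_i=E_i=I_2$. Let $R_{ii}=T_{ii}=\sigma W_i$, where
$$Q_{11}=\begin{bmatrix}1&3\\3&10\end{bmatrix},\quad Q_{22}=\begin{bmatrix}5&2\\2&1\end{bmatrix},\quad W_1=\begin{bmatrix}2&8\\8&33\end{bmatrix},\quad W_2=\begin{bmatrix}10&3\\3&1\end{bmatrix}.$$
For $\epsilon_1=(1,0)^\top$ and $\epsilon_2=(0,1)^\top$, direct multiplication gives $\bar Q_i\sum_j\mathcal M_{ij}\epsilon_j=-W_i\epsilon_i$. So $\Omega$ has the eigenvalue $-(1-\beta^{-2})/\sigma$.

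By Lemma 5, for every $\beta>1$ and $\sigma\ge1$, almost no initial state admits an equilibrium in the sense of Definition 1. This holds even with zero neighbour weights. Yet $K=-I$ in (3) gives $(\beta^*)^2\le1+O(1/\sigma)$, so each isolated agent's problem is solvable for large $\sigma$. By Theorem 1, this network has $\chi=\infty$.

**Example 3 (the value is not a function of $\delta_i$ alone).** Take the scalar chain with $A=B_i=E_i=1$, $g_1=a_{21}=1$, no other links, and $R_{21}=T_{21}=0$. Let $\beta>\beta^*$. From zero disagreement, the equilibrium cost of agent 2 is zero.

From $\epsilon_{1,0}=\epsilon_{2,0}=1$, we again have $\delta_{2,0}=0$. By (2), the equilibrium cost is at least the cost under $w_2=0$. That cost is positive: otherwise $u_2\equiv0$ and $\delta_2\equiv0$, so $\epsilon_1\equiv1$ and agent 1 would not synchronize. No time-invariant function $V_2(\delta_2)$ therefore represents the value, however large $R_{ii}$ and $T_{ii}$ are.

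## 6 Conclusions

For policies made of a plan and own-state feedback, the condition $\beta>\chi\beta^*$ replaces the weak-coupling and solvability hypotheses of [1]. It gives existence of a Nash equilibrium, uniqueness of its play, and geometric convergence of a distributed data-based PI algorithm. The factor $\chi$ is optimal for every graph in the sense of Theorem 2. It equals $1$ on acyclic graphs and is less than $\sqrt2$ for proportional state weights. State-feedback equilibria on graphs with cycles and learning from noisy data are not covered.

## 7 Appendix

**Proof of Theorem 3.** Since $X_i=\Theta_iZ_i$ and $Z_i$ is invertible, (18) is equivalent to (5), (7) and the forward pass. The Schur test is applied to $X_iZ_i^{-1}\Pi$. Equation (19) follows from the definition of $\delta_i$. This proves the first claim.

The kernels do not depend on the plays or on $H$. The matrices $A_F$ in the updates that are not skipped, together with their limits, form a compact set of Schur matrices. Hence $\|A_F^j\|\le M\alpha^{2j}$ uniformly, for some $\alpha\in(0,1)$. Increase $\alpha$, keeping it below one, so that $z^0$ is finite in the norm
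$$|z|_\alpha=\Big(\sum_k\alpha^{-2k}\|z_k\|^2\Big)^{1/2}.$$

The backward pass (9) and the forward pass are convolutions with kernels bounded by $M\alpha^{2|j|}$. They are therefore bounded in both $\|\cdot\|$ and $|\cdot|_\alpha$, uniformly in $s$.

Write the exact round as $z\mapsto z+\mathcal V_sz$, and let $\mathcal P_H$ set all samples with $k\ge H$ to zero. Since $c_i$ acts termwise, the truncated round is $z\mapsto z+\mathcal V_s\mathcal P_Hz$. Choose $M_1$ such that $1+\|\mathcal V_s\|\le M_1$ in both induced norms, for all $s$. Then
$$|z^{s,H}|_\alpha\le M_1^s|z^0|_\alpha,\qquad \|(I-\mathcal P_H)z^{s,H}\|\le\alpha^HM_1^s|z^0|_\alpha .$$
The errors $d_s=\|z^{s,H}-z^s\|$ satisfy $d_0=0$ and
$$d_{s+1}\le M_1d_s+\alpha^HM_1^{s+1}|z^0|_\alpha .$$
By induction, $d_s\le sM_1^s\alpha^H|z^0|_\alpha$.

Choose $H_0$ with $2M_1\alpha^{H_0}\le\bar\mu$. For $H\ge H_0s$ we obtain $d_s\le\bar\mu^{\,s}|z^0|_\alpha$, and Theorem 1(2) gives the stated bound. Finally, $s$ rounds transmit $sHn$ numbers along each edge. Taking $H=\lceil H_0s\rceil$ and $s=O(\log(1/\varepsilon))$ gives the communication bound. ∎
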